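# A dimensional phase transition for spectral multi-manifold clustering on $k$-nearest neighbor graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when spectral clustering on the ordinary $k$-nearest neighbor ($k$-NN) graph separates intersecting manifolds of arbitrary dimensions. Let $m$ be the smallest dimension present. If manifolds of dimensions $m_j\le m_l$ meet in dimension $m_{jl}$, the outcome is governed by the sign of $1-m_{jl}/m_l-2/m$. This holds for all $\log n\ll k\ll n$, with or without degree normalization. In the continuum limit every manifold of dimension larger than $m$ collapses to a point mass. Pairs with a positive exponent decouple, and pairs with a negative exponent are welded along their intersection. We deduce a necessary and sufficient condition for an eigengap at the number of manifolds, and we prove that spectral clustering is inconsistent when manifolds of different dimensions are welded. Exact ratio cut minimization remains consistent in many of these cases. Finally, we show that dividing each edge weight by a squared $k$-NN radius recovers the spectra of all the manifolds at once, unless two of equal dimension cross in codimension one.

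**Keywords:** multi-manifold clustering, nearest neighbor graph, graph Laplacian, spectral convergence, phase transition.

## 1. Introduction

In multi-manifold clustering (MMC) one observes a sample $X=\{x_1,\dots,x_n\}$ from a union $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_N$ of manifolds, which may cross and may differ in dimension. The aim is to decide which point came from which manifold. Spectral clustering builds a graph on $X$, computes the first $N$ eigenvectors of
$$\Delta_nu(x)=\sum_{y\in X}\omega_{xy}\,(u(x)-u(y)),$$
and applies $N$-means to the resulting embedding in $\mathbb R^N$.

The usual first choice of graph is the $k$-NN graph (von Luxburg, 2007). It looks especially suitable for mixed dimensions, because it adapts its length scale to each manifold. The existing spectral limits for intersecting manifolds, however, concern graphs with one global length scale. García Trillos, He and Li (2021) give sufficient conditions for such a graph to separate the manifolds, while many of their experiments use nearest neighbor graphs and show different behavior. Here we ask what the $k$-NN Laplacian converges to in their model, and exactly when it solves the MMC problem.

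The answer comes from comparing two time scales. Put $h=k/n$. On a manifold of dimension $m_l$, edges have length about $h^{1/m_l}$, so the random walk crosses the manifold in about $h^{-2/m_l}$ steps. The slowest manifolds are thus those of the *smallest* dimension $m$. Next, suppose that $\mathcal M_l$ meets a manifold $\mathcal M_j$ with $m_j\le m_l$ in dimension $m_{jl}$. A fraction $h^{1-m_{jl}/m_l}$ of the points of $\mathcal M_l$ then have many neighbors on $\mathcal M_j$. The number of exchanges between the two manifolds in one slow crossing time should therefore be $h^{\gamma_{jl}}$, where
$$\gamma_{jl}=1-\frac{m_{jl}}{m_l}-\frac2m. \tag{1.1}$$

Our first main result (**Theorem 2.3**) confirms this picture and identifies the limit. Manifolds of dimension larger than $m$ lose their geometry but keep their mass. If $\gamma_{jl}<0$, the limiting eigenfunctions must agree along $\mathcal M_j\cap\mathcal M_l$, however large the codimension of this set in $\mathcal M_l$.

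Our second main result (**Theorem 2.4**) gives the criterion for clustering. For example, spectral clustering never separates a curve from a higher-dimensional manifold that it touches. A three-dimensional manifold that meets a second manifold along a surface is decoupled from it exactly when the second has dimension at least seven. **Theorem 2.6** shows that the failure is often caused by the spectral relaxation, since the exact ratio cut succeeds. **Theorem 3.1** gives a reweighting of the same edges that removes every failure caused by unequal dimensions.

Counting edges between manifolds bounds their coupling only from above. The main work is the matching lower bound. Near an intersection, points of the higher-dimensional manifold may have no neighbors on their own manifold. The two manifolds are also resolved at length scales that differ by a power of $h$, and a third manifold may shield one from the other.

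### 1.1 Related work

#### 1.1.1 Nearest neighbor graphs and manifold learning

On a single manifold, $k$-NN Laplacians have been studied pointwise (Ting et al., 2010) and spectrally (Calder and García Trillos, 2022). Their cuts were studied by Maier et al. (2013) and García Trillos (2019), and self-tuned versions by Cheng and Wu (2022). In that setting, replacing a fixed radius by $k$ neighbors changes only a power of the density in the limit. Divol (2026) treats general metric measure spaces, at a fixed bandwidth.

We use the variational method of Burago et al. (2014) and García Trillos and Slepčev (2018). Our interpolation across holes follows the idea of extension operators in homogenization (Acerbi et al., 1992), and the three regimes resemble those of Cioranescu and Murat (1982). Point masses that enter a boundary condition are known for thin graph-like manifolds (Exner and Post, 2005).

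#### 1.1.2 Multi-manifold clustering

Arias-Castro (2011) treats separated clusters of mixed dimensions. Intersections can be resolved using tangent planes (Arias-Castro et al., 2017) or simplex paths (Chen et al., 2025). García Trillos, He and Li (2021) prune a proximity graph with angle constraints and prove convergence to a tensorized Laplacian. In mixed dimensions their limit sees only the *largest* dimension. Chen and Li (2026) improve their rates. We take from García Trillos, He and Li the model and the splitting of the energy into inner and outer parts.

The closest work is Bungert and Slepčev (2025), on two manifolds and a fixed radius. They show that the normalized Laplacian sees both dimensions, and that it decouples the manifolds unless these have equal dimension and cross in codimension one. We show that both conclusions fail for $k$-NN graphs. Like them, we use the fact that sets of codimension two have zero capacity. We know of no earlier continuum limit for $k$-NN Laplacians on intersecting manifolds.

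### 1.2 Contributions and outline

- We find the spectral limit of the $k$-NN Laplacian for any number of intersecting manifolds. For critical pairs, the coupling is determined up to constants.
- We give a necessary and sufficient condition, in terms of dimensions alone, for an eigengap after $N$ eigenvalues.
- We exhibit models in which ratio cut is consistent and spectral clustering is not.
- We construct a graph with $O(nk)$ edges that recovers the spectra in all dimensions without knowing the dimensions.

Section 2 states the results for the standard graph. Section 3 treats the reweighted graph, and Section 4 works out an example. Appendix A proves the results of Section 2.

## 2. Set up and main results

Let $\mathcal M_1,\dots,\mathcal M_N\subset\mathbb R^d$ be smooth, compact, connected submanifolds without boundary, of dimensions $1\le m_1\le\dots\le m_N$. Put $m=m_1$. Let $x_1,x_2,\dots$ be independent with law
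$$d\mu=\sum_{l=1}^Nq_l\,d\mathrm{vol}_{\mathcal M_l},$$
where each $q_l$ is smooth and positive. Write $w_l=\mu(\mathcal M_l)$, $X_l=X\cap\mathcal M_l$ and $\|u\|_n^2=\frac1n\sum_{x\in X}u(x)^2$. Constants $c,C>0$ depend only on $\mu$ unless stated otherwise.

**Assumption 1.**

1. For $j<l$, the set $\mathcal M_{jl}=\mathcal M_j\cap\mathcal M_l$ is empty or is a compact smooth submanifold without boundary, of dimension $m_{jl}<m_j$. At each of its points, $T\mathcal M_j\cap T\mathcal M_l=T\mathcal M_{jl}$.
2. If $m=2$ and $m_j=2<m_l$, then $\mathcal M_{jl}$ meets no third manifold.

Part 1 is the non-tangency assumption of García Trillos, He and Li (2021). Part 2 is vacuous when $m\ne2$. All other triple intersections are allowed.

**Assumption 2.** $k=k_n$ satisfies $k/\log n\to\infty$ and $h:=k/n\to0$.

The *neighbors* of $x\in X$ are the $k$ other sample points closest to it, with ties broken arbitrarily. Let $r(x)$ be the distance to the farthest of them. We put $\omega_{xy}=1$, and call $x$ and $y$ *adjacent*, if one is a neighbor of the other. Otherwise $\omega_{xy}=0$. Set
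$$\varepsilon_l=h^{1/m_l},\qquad \varepsilon=\varepsilon_1,\qquad \mathcal L=\frac1{k\varepsilon^2}\Delta_n .$$
Let $\lambda_1^n\le\lambda_2^n\le\cdots$ be the eigenvalues of $\mathcal L$, with orthonormal eigenvectors $\psi_1^n,\psi_2^n,\dots$. The scalar factor does not affect the eigenvectors, so the algorithm does not need to know $m$.

### 2.1 Free, critical and welded pairs

By a *pair* we mean indices $j<l$ with $\mathcal M_{jl}\ne\emptyset$. Its exponent $\gamma_{jl}$ is given by (1.1).

**Definition 2.1.** A pair is

- *welded* if $\gamma_{jl}<0$;
- *free* if $\gamma_{jl}>0$, or if $\gamma_{jl}=0$, $m_j=m$ and $m_{jl}=m-2$;
- *critical* otherwise.

**Remark 2.2.** If $m_j=m$ and $m_{jl}\le m-2$, then $\gamma_{jl}\ge(m-2)(1/m-1/m_l)\ge0$ and the pair is free. Hence, in a non-free pair with $m_j=m$, the intersection is a hypersurface of $\mathcal M_j$. A free pair with $\gamma_{jl}=0$ has $m_l=m$ or $m=2$. If $m=1$, all pairs are welded. If $m=2$, critical pairs have $m_{jl}=0$ and $m_j\ge3$.

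For two manifolds, the pair is therefore free whenever $m_{12}\le m_1-2$. When $m_{12}=m_1-1$, its type is as follows.

| $m_1$ | welded | critical | free |
|---|---|---|---|
| $1,2$ | all $m_2$ | never | never |
| $3,4$ | $m_2\le5$ | $m_2=6$ | $m_2\ge7$ |
| $\ge5$ | $m_2\le m_1+1$ | never | $m_2\ge m_1+2$ |

### 2.2 The limiting operator

Write $f\in L^2(\mu)$ as $(f_1,\dots,f_N)$. Let $\mathcal V$ be the space of $f\in\bigoplus_lH^1(\mathcal M_l)$ such that

- $f_l$ is constant whenever $m_l>m$;
- $f_j=f_l$ on $\mathcal M_{jl}$ for every welded pair.

The traces here and below exist by Remark 2.2. Let $v_m$ be the volume of the unit ball of $\mathbb R^m$, and define
$$D(f)=\sigma_m\sum_{l:\,m_l=m}\int_{\mathcal M_l}|\nabla f_l|^2q_l^{1-2/m},\qquad \sigma_m=\frac{v_m^{-2/m}}{2(m+2)},$$
$$J(f)=\sum_{(j,l)\text{ critical}}\int_{\mathcal M_{jl}}(f_j-f_l)^2 .$$
Integrals are with respect to volume, which is counting measure in dimension zero.

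For $\kappa>0$, the form $D+\kappa J$ is closed on $\mathcal V$, and $\mathcal V$ embeds compactly in $L^2(\mu)$. Let $\lambda_1(\kappa)\le\lambda_2(\kappa)\le\cdots$ be its eigenvalues relative to the norm of $L^2(\mu)$. If no pair is critical, they do not depend on $\kappa$. We then write $\lambda_i$ for them and $\Delta_\star$ for the associated operator.

For two welded manifolds with $m_1<m_2$, the eigenvalue problem reads
$$\begin{aligned}
-\sigma_m\operatorname{div}(q_1^{1-2/m}\nabla f_1)&=\lambda q_1f_1 &&\text{on }\mathcal M_1\setminus\mathcal M_{12},\\
f_1&=f_2&&\text{on }\mathcal M_{12},\\
\sigma_m\int_{\mathcal M_{12}}q_1^{1-2/m}(\partial_+f_1+\partial_-f_1)&=\lambda w_2f_2 .
\end{aligned}\tag{2.1}$$
Here $f_2$ is a number, and $\partial_\pm$ are the normal derivatives towards $\mathcal M_{12}$ from its two sides.

For $u_n:X\to\mathbb R$ and $f\in L^2(\mu)$, we write $u_n\to f$ if for every $\delta>0$ there is a tuple $\phi$ of continuous functions with
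$$\|f-\phi\|_{L^2(\mu)}<\delta\quad\text{and}\quad\limsup_n\|u_n-\phi\|_n<\delta .$$
Limits are unique. This convergence preserves linear combinations, inner products and compositions with Lipschitz maps.

### 2.3 Convergence results

**Theorem 2.3 (Spectral limit).** Under Assumptions 1 and 2, the following hold almost surely.

1. For every $i$,
$$\lambda_i(c)\le\liminf_n\lambda_i^n\le\limsup_n\lambda_i^n\le\lambda_i(C).$$
2. If no pair is critical, then $\lambda_i^n\to\lambda_i$. Every subsequence has a further subsequence along which the $\psi_i^n$ converge to orthonormal eigenfunctions of $\Delta_\star$ with eigenvalues $\lambda_i$.
3. If $m_l>m$, there are sets $G_l\subset X_l$ with $|X_l\setminus G_l|=o(n)$ such that, for large $n$ and all $i\le c/h$,
$$\min_{t\in\mathbb R}\frac1n\sum_{x\in G_l}(\psi_i^n(x)-t)^2\le C\big(i\,h^{1-m/m_l}\big)^{2/m}.$$

Parts 1 and 2 also hold for the normalized Laplacian $\frac{k}{\deg}\mathcal L$.

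By part 3, the first $o\big((n/k)^{1-m/m_l}\big)$ eigenvectors are all nearly constant on $\mathcal M_l$.

### 2.4 Consequences for clustering

By *spectral clustering* we mean any optimal $N$-means partition of the embedding $\Psi_n=(\psi_1^n,\dots,\psi_N^n)$. The *misclustering rate* is the fraction of wrongly labeled points, minimized over permutations of the labels. Let $e_n$ be the largest $\|\cdot\|_n$-distance from an indicator $\mathbf 1_{X_l}$ to the span of $\psi_1^n,\dots,\psi_N^n$.

**Theorem 2.4 (Separation criterion).** Under Assumptions 1 and 2, the following hold almost surely.

1. $\lambda_N^n/\lambda_{N+1}^n\to0$ **if and only if every pair is free.** If there is at least one pair and $\gamma_*=\min\gamma_{jl}>0$, this ratio lies between $ch^{\gamma_*}$ and $Ch^{\gamma_*}$ for large $n$.
2. If every pair is free, then $e_n$ and the misclustering rate of spectral clustering tend to zero.
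3. If some pair is welded, or some critical pair has $m_j=m$, then $\liminf_n e_n>0$.
4. If some welded pair has $m_l>m$, then the misclustering rate of spectral clustering has a positive lower limit.

For two intersecting manifolds, parts 2 and 3 show that $e_n\to0$ exactly when the pair is free.

**Remark 2.5.** The criterion does not involve $k$, the densities or the angles of intersection. By the min-max principle, part 1 also holds for any symmetric weights between $c\omega$ and $C\omega$. This covers the average of the directed adjacency matrix and its transpose, and the symmetrized weights $e^{-|x-y|^2/r(x)^2}$ on the directed $k$-NN edges.

García Trillos, He and Li (2021, Section 4.1) argue from scaling that ratio cut should outperform its spectral relaxation in MMC. For $k$-NN graphs this can be proved. Let $\operatorname{cut}(A)$ be the number of edges between $A$ and $X\setminus A$.

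**Theorem 2.6 (Ratio cut).** Let Assumptions 1.1 and 2 hold. Suppose that there is at least one pair and that
$$\beta:=\min_{(j,l)}\Big(1-\frac{m_{jl}}{m_l}-\frac1m\Big)>0 .$$
Almost surely, for large $n$, every partition into nonempty sets $A_1,\dots,A_N$ that minimizes $\sum_i\operatorname{cut}(A_i)/|A_i|$ has misclustering rate at most $Ch^\beta$.

For two manifolds with $2\le m_1<m_2$, we always have $\beta\ge(m_1-1)(1/m_1-1/m_2)>0$. In every welded case with such dimensions, ratio cut is therefore consistent while spectral clustering on the same graph is not. Guattery and Miller (1998) obtained separations of this kind on specially designed graphs.

## 3. Radius-normalized $k$-NN graphs

Degree normalization does not change the limit, because almost all degrees are already close to $k$. The edge length is what has to be normalized. Define
$$\widetilde{\mathcal L}u(x)=\frac1k\sum_{y\in X}\frac{\omega_{xy}}{\max\{r(x),r(y)\}^2}\,(u(x)-u(y)).$$
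Division by a squared local bandwidth is familiar on a single manifold (Berry and Harlim, 2016; Cheng and Wu, 2022). We use the larger radius because it bounds the length of the edge.

**Theorem 3.1.** Under Assumptions 1.1 and 2, the following hold almost surely.

1. Suppose that no pair has $m_j=m_l=m_{jl}+1$. Then the eigenvalues and eigenvectors of $\widetilde{\mathcal L}$ converge, in the sense of Theorem 2.3(2), to those of the tensorized Laplacian
$$f\longmapsto\Big(-\frac{1}{2(m_l+2)\,q_l}\operatorname{div}(q_l\nabla f_l)\Big)_{l=1}^N .$$
Spectral clustering with $\widetilde{\mathcal L}$ has misclustering rate tending to zero.
2. If some pair has $m_j=m_l=m_{jl}+1$, then the $N$-th eigenvalue of $\widetilde{\mathcal L}$ has a positive lower limit.

This graph has at most $nk$ edges, and $k$ may be barely larger than $\log n$. A fixed radius that resolves $\mathcal M_N$ produces at least of order $n^{2-m/m_N}$ edges on $\mathcal M_1$. With these weights, angle information is needed only for codimension-one crossings of manifolds of equal dimension.

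### 3.1 Proof of Theorem 3.1

We use the notation and lemmas of Appendix A. Let $\tilde b$ be the quadratic form of $\widetilde{\mathcal L}$, and put
$$\widetilde D(f)=\sum_l\frac1{2(m_l+2)}\int_{\mathcal M_l}|\nabla f_l|^2q_l .$$

*Lower bound.* By Lemma A.1(b), $\tilde b(u)\ge ch\varepsilon_l^{-2}\|\nu^l\|$ for each $l$, and $\tilde b(u)\ge ch\varepsilon_N^{-2}\|\nu\|$. Lemma A.7 therefore gives compactness and $\liminf\tilde b(u_n)\ge\widetilde D(f)$.

*Upper bound.* Let $F\in C_c^\infty(\mathbb R^d)$. On every edge, $(F(x)-F(y))^2\le \operatorname{Lip}(F)^2\max\{r(x),r(y)\}^2$. Edges meeting $S^\eta$ thus contribute at most $C\operatorname{Lip}(F)^2\mu(S^\eta)+o(1)$ to $\tilde b(F)$, and they include all edges between manifolds. Letting $\eta\to0$ and using Lemma A.7(c), we get $\tilde b(F)\to\widetilde D(F)$.

*Density.* Under the hypothesis of part 1, such $F$ are dense in $\bigoplus_lH^1(\mathcal M_l)$. To see this, fix smooth targets $f_l$ with smooth compactly supported extensions $F_l$. Suppose that a Lipschitz function $F$ already approximates the targets on $K=\mathcal M_1\cup\dots\cup\mathcal M_{l-1}$.

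The set $K\cap\mathcal M_l$ has codimension at least two in $\mathcal M_l$, so $\mathrm{vol}(\mathcal M_l\cap K^R)\le CR^2$ by (A.1). Let $\zeta$ equal $0$ on $K^{\delta^2}$, equal $1$ outside $K^\delta$, and be affine in $\log\operatorname{dist}(\cdot,K)$ in between. Then $\int_{\mathcal M_l}|\nabla\zeta|^2\le C/|\log\delta|$. The Lipschitz function $F+\zeta(F_l-F)$ equals $F$ on $K$ and tends to $f_l$ in $H^1(\mathcal M_l)$ as $\delta\to0$.

By induction, Lipschitz functions on $\mathbb R^d$ are dense. Their mollifications converge weakly in every $H^1(\mathcal M_l)$, and a subspace has the same weak and strong closure. This proves the density claim. Part 1 now follows from the min-max argument of Section A.5 and the proof of Theorem 2.4(2).

*Part 2.* Manifolds of dimension less than $m_l$ meet $\mathcal M_l$ in dimension at most $m_l-2$. Hence some nonempty open set $\Sigma'\subset\mathcal M_{jl}$ lies at positive distance from all of them. Case 1 in the proof of Lemma A.8 applies on $\Sigma'$, and uses only edges within $X_j\cup X_l$. It gives
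$$\int_{\Sigma'}(g_j-g_l)^2\le C\varepsilon_l^{m_l-1}\cdot h^{-1}\varepsilon_l^2\,\tilde b(u)=C\varepsilon_l\,\tilde b(u).$$
If the $N$-th eigenvalue tended to zero along a subsequence, we would obtain $N$ orthonormal limits, each constant on every manifold and satisfying $f_j=f_l$. Such functions form a space of dimension $N-1$, a contradiction. ∎

## 4. An example and discussion

Let $\mathcal M_1$ be a circle of length one with uniform density, parametrized by $[0,1]$. Let it meet a manifold $\mathcal M_2$ of dimension at least two at the single point $0\equiv1$, and let $w_1=w_2$. The first nonconstant solution of (2.1) is
$$f_1(x)=\cos\big(\theta(x-\tfrac12)\big),\qquad f_2=\cos(\theta/2)<0,$$
where $\theta\approx4.06$ is the least positive root of $\tan(\theta/2)=-\theta/2$. The corresponding eigenvalue is simple.

In the limit, the sign of $\psi_2^n$ therefore assigns a fraction $1-\pi/\theta\approx22.6\%$ of the circle to the cluster of $\mathcal M_2$. This fraction depends neither on $k$ nor on the shape or dimension of $\mathcal M_2$. By Theorem 3.1, reweighting the same edges brings the error to zero.

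Some questions remain open. We have not identified the exact coupling constant of a critical pair. We have not treated the triple points excluded by Assumption 1.2, or noisy samples. Parts 1 and 2 of Theorem 2.3 come without rates.

## Appendix A. Proofs of main results

### A.1 The graph and its Dirichlet energies

Write $B(z,R)$ for a closed Euclidean ball and $A^R$ for the closed $R$-neighborhood of a set $A$. Put
$$S=\bigcup_{j<l}\mathcal M_{jl},\qquad S_l=\bigcup_{j:\,m_j<m_l}\mathcal M_{jl},\qquad t_l(x)=\operatorname{dist}(x,S_l),$$
with $t_l=\infty$ if $S_l$ is empty. The set $S_l$ is a finite union of submanifolds of codimension at least two in $\mathcal M_l$.

Disjoint manifolds lie at positive distance from each other. By Assumption 1.1, intersecting manifolds can locally be straightened simultaneously. Compactness then gives
$$\operatorname{dist}(z,\mathcal M_{jl})\le C\big(\operatorname{dist}(z,\mathcal M_j)+\operatorname{dist}(z,\mathcal M_l)\big),\qquad z\in\mathcal M. \tag{A.1}$$

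We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of finite VC dimension, with probability at least $1-n^{-2}$, the empirical mass of every set $A$ in the class is within $C(\sqrt{\mu(A)\log n/n}+\log n/n)$ of $\mu(A)$. By Borel–Cantelli, almost surely and for large $n$,
$$\Big||X_l\cap A|-n\mu(\mathcal M_l\cap A)\Big|\le C\sqrt{\tfrac{\log n}{k}}\,\big(n\mu(\mathcal M_l\cap A)+k\big) \tag{A.2}$$
for every $l$ and every intersection $A$ of a ball with at most $2d$ half-spaces.

Almost surely, the sample points are also distinct and avoid $S$, and the empirical measures converge weakly on each $\mathcal M_l$. We fix such a realization and take $n$ large. Everything below is deterministic.

**Lemma A.1.**

(a) All degrees lie between $k$ and $Ck$.

(b) For $x\in X_l$, we have $c\min\{\varepsilon_l,t_l(x)\}\le r(x)\le C\varepsilon_l$.

(c) Uniformly on compact subsets of $\mathcal M_l\setminus S$, we have $\deg(x)/k\to1$ and $r(x)/\varepsilon_l\to\varrho_l(x):=(v_{m_l}q_l(x))^{-1/m_l}$.

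(d) There is $a\in(0,1/2)$ such that every $x\in X_l$ with $t_l(x)\le a\varepsilon_l$ has at least $k/2$ neighbors on manifolds of dimension less than $m_l$.

(e) For $j<l$, the edges between $X_j$ and $X_l$ lie in $\mathcal M_{jl}^{C\varepsilon_l}$. At most $Ck^2$ of them meet any ball of radius $\varepsilon_l$, and there are at most $Ck^2\varepsilon_l^{-m_{jl}}$ in total.

*Proof.* Part (a) is the argument of Stone (1977). Cover $\mathbb R^d$ by $C$ cones with apex $y$ and angular diameter less than $\pi/3$. If $x,x'$ lie in one cone and $0<|x'-y|\le|x-y|$, then $|x-x'|<|x-y|$. So at most $k$ points of each cone have $y$ as a neighbor.

By (A.2), the ball $B(z,C\varepsilon_l)$ contains more than $k$ points of $X_l$ for every $z\in\mathcal M_l$. Also, for fixed $\delta\le1$, any ball of radius $\delta\varepsilon_l$ contains at most $(C\delta+o(1))k$ points from manifolds of dimension at least $m_l$. By (A.1), the ball $B(x,c\min\{\varepsilon_l,t_l(x)\})$ misses all other manifolds. This proves (b).

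For (c), points away from $S$ are adjacent only to points of their own manifold, and $|X_l\cap B(x,R\varepsilon_l)|=(v_{m_l}q_l(x)R^{m_l}+o(1))k$.

For (d), take $z\in\mathcal M_{jl}$ with $m_j<m_l$ and $|x-z|\le a\varepsilon_l$. Then $r(x)\le a\varepsilon_l+C\varepsilon_j\le2a\varepsilon_l$. If $a$ is small, $B(x,2a\varepsilon_l)$ contains at most $k/2$ points from manifolds of dimension at least $m_l$.

For (e), the edges in question have length at most $C\varepsilon_l$, so (A.1) locates them. Count their endpoints in $X_l$ by (A.2), apply (a), and cover $\mathcal M_{jl}^{C\varepsilon_l}$ by $C\varepsilon_l^{-m_{jl}}$ balls of radius $\varepsilon_l$. ∎

The part of $S_l$ in a ball of radius $R$ can be covered by $C\delta^{2-m_l}$ balls of radius $\delta R$. Comparing volumes, we find $a'\in(0,a)$ with the following property. For every $z\in\mathcal M_l$, the ball $B(z,a\varepsilon_l)$ contains a ball $B(z',a'\varepsilon_l)$ with $z'\in\mathcal M_l$ and $t_l(z')\ge2a'\varepsilon_l$. Define the *core points* by
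$$G_l=\{x\in X_l:t_l(x)\ge a'\varepsilon_l\},\qquad G=\bigcup_lG_l,\qquad G_l(z)=G_l\cap B(z,a\varepsilon_l).$$
By (A.2), for $z\in\mathcal M_l$,
$$ck\le|G_l(z)|\le Ck,\qquad |X_l\setminus G_l|\le Cn\sum_{j:\ (j,l)\text{ a pair}}h^{1-m_{jl}/m_l}=o(n). \tag{A.3}$$

For $u:X\to\mathbb R$ and $p\in\{1,2\}$, define the energy measure
$$\nu_p(A)=\frac1{2k^2}\sum_{x\in X\cap A}\sum_{y\in X}\omega_{xy}|u(x)-u(y)|^p .$$
Let $\nu_p^l$ be the same sum restricted to $x,y\in X_l$. We write $\|\cdot\|$ for total mass and omit $p$ when $p=2$. The quadratic form of $\mathcal L$ is
$$b(u)=h\varepsilon^{-2}\|\nu\|=\varepsilon^{m-2}\|\nu\|.$$
We will often use the identities
$$\varepsilon_l^{m_{jl}}=h^{-\gamma_{jl}}\varepsilon^{m-2},\qquad \varepsilon_l^{m_l-2}=(\varepsilon/\varepsilon_l)^2\,\varepsilon^{m-2}. \tag{A.4}$$

The next lemma ties the points near $S_l$ to manifolds of lower dimension.

**Lemma A.2 (Descent).** Let $Y\subset\{x\in X_l:t_l(x)\le a\varepsilon_l\}$. Let $H$ be the set of core points in $Y^{C\varepsilon_l}$ that lie on manifolds of dimension less than $m_l$. There is a random map $\pi:Y\to H$ such that, for all $F\ge0$ and all $u$,
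$$\sum_{x\in Y}\mathbb EF(\pi x)\le C\sum_{y\in H}F(y),\qquad \frac1k\sum_{x\in Y}\mathbb E|u(x)-u(\pi x)|^p\le C\nu_p(Y^{C\varepsilon_l}).$$

*Proof.* From $x$, step to a uniformly chosen neighbor on a manifold of lower dimension. Repeat until a core point is reached, and call that point $\pi x$. Each step is possible by Lemma A.1(d). There are at most $N$ steps, each of length at most $C\varepsilon_l$.

Start one walk at each point of $Y$. Suppose that, after some number of steps, the expected number of walks at each vertex is at most $K$. In the next step, the expected number crossing a given edge is at most $2K/k$. By Lemma A.1(a), the expected number arriving at a given vertex is at most $CK$. In total, each vertex is used at most $C$ times and each edge at most $C/k$ times in expectation. Both bounds follow. ∎

**Lemma A.3 (Poincaré inequality on the core).** For every $A\ge1$ there is $C=C(A)$ such that, for all $z\in\mathcal M_l$,
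$$\frac1{k^2}\sum_{x,y\in G_l\cap B(z,A\varepsilon_l)}|u(x)-u(y)|^p\le C\nu_p^l(B(z,C\varepsilon_l)).$$

*Proof.* We first join two such points $x,y$ by a path in $\mathcal M_l$, of length at most $C\varepsilon_l$, on which $t_l\ge\delta\varepsilon_l$. Here $\delta=\delta(A)\in(0,1)$. Work in a bi-Lipschitz chart, and consider the paths $[x,w]\cup[w,y]$ with $|w-x|\le\varepsilon_l$. If $S_l$ is empty, any of them will do.

Otherwise, cover the nearby part of $S_l^{\delta\varepsilon_l}$ by $C\delta^{2-m_l}$ balls of radius $C\delta\varepsilon_l$. For small $\delta$, these balls are at distance at least $c\varepsilon_l$ from the core points $x$ and $y$. The set of $w$ whose path meets a given ball then has volume at most $C\delta^{m_l-1}\varepsilon_l^{m_l}$. The total excluded volume is at most $C\delta\varepsilon_l^{m_l}$, so a good $w$ exists when $\delta$ is small.

Now take $\delta'$ much smaller than $\delta$, and a $\delta'\varepsilon_l$-net $\{w_i\}$ of $\mathcal M_l\cap B(z,C\varepsilon_l)$ of bounded size. Each set $Y_i=X_l\cap B(w_i,\delta'\varepsilon_l)$ has between $ck$ and $Ck$ points. The path yields a chain $Y_{i_0}\ni x,\dots,Y_{i_T}\ni y$ with $1\le T\le C$. By Lemma A.1(b), any two distinct points in consecutive sets are adjacent.

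Choose independent uniform points in the sets of the chain and apply the triangle inequality. This bounds the average of $|u(x')-u(y')|^p$ over $Y_{i_0}\times Y_{i_T}$ by $C\nu_p^l(B(z,C\varepsilon_l))$. Sum over the boundedly many pairs $(i_0,i_T)$ that occur. ∎

### A.2 Interpolation and discretization maps

Let $\{z_i\}$ be a maximal $\varepsilon_l$-separated subset of $\mathcal M_l$. Let $\{\chi_i\}$ be a smooth partition of unity with $\chi_i$ supported in $B(z_i,2\varepsilon_l)$ and $|\nabla\chi_i|\le C/\varepsilon_l$. The interpolation of $u$ is
$$g_l=\sum_i\chi_i\,\frac1{|G_l(z_i)|}\sum_{x\in G_l(z_i)}u(x).$$
It is defined on all of $\mathcal M_l$, including $S_l$. Let $\bar g_l$ be its volume average. Jensen's inequality gives $\|g_l\|_{L^2}\le C\|u\|_n$.

**Lemma A.4.** For $z\in\mathcal M_l$,
$$\varepsilon_l^p|\nabla g_l(z)|^p+\frac1k\sum_{x\in G_l\cap B(z,\varepsilon_l)}|u(x)-g_l(z)|^p\le C\nu_p^l(B(z,C\varepsilon_l)). \tag{A.5}$$
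For $z\in\mathbb R^d$ and $R\ge\varepsilon_l$,
$$\varepsilon_l^{p-m_l}\int_{\mathcal M_l\cap B(z,R)}|\nabla g_l|^p+\frac1k\sum_{x\in G_l\cap B(z,R)}|u(x)-g_l(x)|^p\le C\nu_p^l(B(z,CR)). \tag{A.6}$$
For $U\subset\mathbb R^d$ and a function $\phi$ on $\mathcal M_l$ with modulus of continuity $\tau$,
$$\frac1n\sum_{x\in G_l\cap U}|u(x)-\phi(x)|^p\le C\Big(h\|\nu_p^l\|+\int_{\mathcal M_l\cap U^{\varepsilon_l}}|g_l-\phi|^p+\tau(\varepsilon_l)^p\Big). \tag{A.7}$$
Finally,
$$\frac1n\sum_{x\in G_l}|u(x)-\bar g_l|^p\le Ch\varepsilon_l^{-p}\|\nu_p^l\|. \tag{A.8}$$

*Proof.* Bound (A.5) follows from Lemma A.3 with $A=3$, Jensen's inequality and $\sum_i\nabla\chi_i=0$. Its gradient part also allows $g_l(z)$ to be replaced by $g_l(x)$ in the sum. Summing over an $\varepsilon_l$-net then gives (A.6).

For $F\ge0$ on $X_l$ we have
$$\frac1n\sum_xF(x)\le C\int_{\mathcal M_l}\frac1k\sum_{x\in B(z,\varepsilon_l)}F(x)\,dz .$$
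Apply this to $F=\mathbf 1_{G_l\cap U}|u-\phi|^p$, and insert $g_l(z)$ and $\phi(z)$. With (A.5) this gives (A.7). For (A.8), take $\phi=\bar g_l$ and use (A.6) and the Poincaré inequality on $\mathcal M_l$. ∎

Theorem 2.3 rests on the following two propositions.

**Proposition A.5 (Compactness and lower bound).** Suppose that $\|u_n\|_n$ and $b(u_n)$ are bounded along a sequence of $n$. Then, along a subsequence, $u_n\to f$ for some $f\in\mathcal V$, and
$$D(f)+cJ(f)\le\liminf b(u_n).$$

**Proposition A.6 (Upper bound).** There is an $H^1$-dense subspace $\mathcal V_0\subset\mathcal V$ of bounded functions with the following property. For each $L\ge2$, there are linear maps $P_n$ from $\mathcal V_0$ to functions on $X$ such that $P_nf\to f$ and
$$\limsup_n b(P_nf)^{1/2}\le\big(D(f)+CJ(f)\big)^{1/2}+\frac{C\|f\|_\infty}{\sqrt{\log L}} .$$

### A.3 Preliminary energy estimates

We treat the inner energies of both Laplacians together. Let either $W_{xy}=\varepsilon_l^{-2}$ and $\alpha=\varrho_l^2$, or $W_{xy}=\max\{r(x),r(y)\}^{-2}$ and $\alpha=1$. Put
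$$b_l(u)=\frac1{2nk}\sum_{x,y\in X_l}\omega_{xy}W_{xy}(u(x)-u(y))^2,\qquad D_l(f_l)=\frac1{2(m_l+2)}\int_{\mathcal M_l}|\nabla f_l|^2\alpha\, q_l .$$
With the first choice, $D=\sum_{m_l=m}D_l$.

**Lemma A.7.**

(a) Suppose that $\|u_n\|_n$ and all the $h\varepsilon_l^{-2}\|\nu^l\|$ are bounded, and that $h\|\nu\|\to0$. Then, along a subsequence, $u_n\to f$ and $g_l\rightharpoonup f_l$ in $H^1(\mathcal M_l)$ for every $l$.

(b) Along this subsequence, $\liminf b_l(u_n)\ge D_l(f_l)$. This remains true if the edges meeting $S^{\eta_n}$ are omitted, for any $\eta_n\to0$.

(c) If $\phi$ is smooth on $\mathcal M_l$, then $b_l(\phi)\to D_l(\phi)$.

*Proof.* (a) By (A.6), the $g_l$ are bounded in $H^1$. Pass to a subsequence along which they converge weakly in $H^1$ and strongly in $L^2$. For continuous $\phi$, (A.7) gives
$$\limsup\frac1n\sum_{x\in G}(u_n(x)-\phi(x))^2\le C\|f-\phi\|_{L^2(\mu)}^2 .$$
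There are $o(n)$ other points. By Lemma A.2 and (A.7),
$$\frac1n\sum_{x\notin G}u_n(x)^2\le Ch\|\nu\|+C\sum_l\int_{\mathcal M_l\cap S^{C\varepsilon_N}}g_l^2\longrightarrow0 .$$
Hence $u_n\to f$.

(b) Fix $\eta>0$. Cover almost all of $\mathcal M_l$ by countably many disjoint open sets $U$ whose closures miss $S$. Choose each $U$ so small that $q_l,\varrho_l,\alpha$ are constant on it up to a factor $1+\eta$, and that its projection to a tangent plane is $(1+\eta)$-bi-Lipschitz. Identify $U$ with its projection.

Fix a small $\delta>0$, and tile the plane by cubes of side $\delta\varepsilon_l$. By (A.2), each cube in $U$ contains $(1+O(\eta))kq_l\delta^{m_l}$ points of $X_l$. Let $v_n$ equal, on each cube, the mean of $u_n$ over these points. By (A.5), $v_n\to f_l$ in $L^2_{\rm loc}(U)$.

Let $\xi\in\delta\mathbb Z^{m_l}$ with $|\xi|\le(1-C\eta)\varrho_l-C\delta$. By Lemma A.1(c), each point of a cube $Q$ is adjacent to every other point of $Q+\varepsilon_l\xi$. For $U'\Subset U$, Jensen's inequality therefore bounds the energy of the edges within $U$ from below by
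$$(1-C\eta)\,\frac{\alpha q_l^2}{2\varrho_l^2}\,\delta^{m_l}\sum_\xi\int_{U'}\Big(\frac{v_n(\cdot+\varepsilon_l\xi)-v_n}{\varepsilon_l}\Big)^2 .$$
The difference quotients converge to $\xi\cdot\nabla f_l$ in distributions, so lower semicontinuity applies to each term. Let $\delta\to0$ and use
$$\int_{|\xi|\le\varrho_l}(\xi\cdot e)^2\,d\xi=\frac{\varrho_l^2\,|e|^2}{(m_l+2)\,q_l}. \tag{A.9}$$
Now exhaust each $U$, sum over the sets $U$, and let $\eta\to0$.

(c) Each term $W_{xy}(\phi(x)-\phi(y))^2$ is bounded. So the edges meeting $S^\eta$ contribute $O(\mu(S^\eta))+o(1)$. By (A.2), the measures $\frac1k\sum_{y\in X_l}\delta_{(y-x)/\varepsilon_l}$ converge vaguely, uniformly in $x$, to $q_l(x)$ times Lebesgue measure on $T_x\mathcal M_l$. Taylor's formula, Lemma A.1(c) and (A.9) give the limit outside $S^\eta$. Let $\eta\to0$. ∎

The next lemma is the lower bound on the coupling between two manifolds.

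**Lemma A.8 (Contact).** Let $(j,l)$ be a pair, $\Sigma=\mathcal M_{jl}$ and $s=m_{jl}$. Let $m'$ be the least dimension of a manifold that meets $\Sigma$, and put
$$\Gamma=\begin{cases}1,&m'\ge3,\\ \log^2h,&m'=2,\\ \varepsilon_l/h+\log^2h,&m'=1.\end{cases}$$
Then
$$\int_\Sigma(g_j-g_l)^2\le C\,\Gamma\,\varepsilon_l^s\,\nu(\Sigma^{C\varepsilon_l}), \tag{A.10}$$
and, for $i\in\{j,l\}$,
$$\int_\Sigma(g_i-\bar g_i)^2\le C\big(\varepsilon_i^s+\varepsilon_i^{m_i-2}\log^2h\big)\|\nu^i\|. \tag{A.11}$$

*Proof.* **Step 1: one manifold.** For any $i$ and $z\in\mathcal M_i$, let $[g_i]_{z,R}$ be the mean of $g_i$ on $\mathcal M_i\cap B(z,R)$. For $\varepsilon_i\le R\le c$, the Poincaré inequality and (A.6) give
$$\big|[g_i]_{z,R}-[g_i]_{z,2R}\big|^2\le CR^{2-m_i}\int_{\mathcal M_i\cap B(z,2R)}|\nabla g_i|^2\le C(\varepsilon_i/R)^{m_i-2}\,\nu^i(B(z,CR)). \tag{A.12}$$
By (A.5), the right side with $R=\varepsilon_i$ also bounds $|g_i(z)-[g_i]_{z,\varepsilon_i}|^2$. For $R$ of order one, $|[g_i]_{z,R}-\bar g_i|^2\le C\varepsilon_i^{m_i-2}\|\nu^i\|$.

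For $i\in\{j,l\}$, sum these differences over dyadic $R$, and use $\int_\Sigma\nu^i(B(z,CR))\,dz\le CR^s\|\nu^i\|$. We obtain
$$\|g_i-\bar g_i\|_{L^2(\Sigma)}\le C\sum_R\big(\varepsilon_i^{m_i-2}R^{s+2-m_i}\|\nu^i\|\big)^{1/2}.$$
If $m_i-s\ge3$, the sum is dominated by its term $R=\varepsilon_i$. Otherwise it has $O(|\log h|)$ terms, each at most $C(\varepsilon_i^{m_i-2}\|\nu^i\|)^{1/2}$. This proves (A.11).

**Step 2: passing between manifolds.** Fix $z\in\Sigma$. Call a point *nearby* if it lies in $B(z,C\varepsilon_l)$, and call two numbers *close* if their squared difference is at most $C\Gamma\nu(B(z,C\varepsilon_l))$. These constants will be enlarged a bounded number of times, uniformly in $z$. For large $n$, a manifold that contains a nearby point meets $\Sigma$, so its dimension is at least $m'$.

Suppose that $m_i\le m_l$, and sum (A.12) over dyadic $R$ between $\varepsilon_i$ and $C\varepsilon_l$. The square of $\sum_R(\varepsilon_i/R)^{(m_i-2)/2}$ is at most $C\Gamma$. Hence:

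($*$) If $m_i\le m_l$, the values of $g_i$ at any two nearby points of $\mathcal M_i$ are close.

We claim that $g_i(w)$ and $g_{i'}(w')$ are close whenever $w\in\mathcal M_i$ and $w'\in\mathcal M_{i'}$ are nearby and $e:=\max\{m_i,m_{i'}\}\le m_l$. We use induction on $e$. By (A.1) and ($*$), we may assume that $i\ne i'$ and $w=w'\in\mathcal M_i\cap\mathcal M_{i'}$.

*Case 1: no manifold of dimension less than $e$ meets $B(w,\varepsilon_l)$.* This includes the base case $e=m$. Here $m_i=m_{i'}=e$. The points of $X_i\cup X_{i'}$ in $B(w,c\varepsilon_i)$ are core points, and they are pairwise adjacent by Lemma A.1(b). Each of the two manifolds contributes at least $ck$ of them. The two means of $u$ are therefore close, with no factor $\Gamma$. By (A.5), so are $g_i(w)$ and $g_{i'}(w)$.

*Case 2: some manifold of dimension less than $e$ meets $B(w,\varepsilon_l)$.* Suppose that $m_i=e$. By (A.1), there is a nearby point $w''\in S_i$. Apply Lemma A.2 to $Y=G_i(w'')$. For a core point $y$, write $g(y)$ for the value of the interpolation on its own manifold. Then
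$$g_i(w'')-g(\pi x)=\big(g_i(w'')-u(x)\big)+\big(u(x)-u(\pi x)\big)+\big(u(\pi x)-g(\pi x)\big).$$
Average the squares over $x\in Y$ and over $\pi$, recalling that $|Y|\ge ck$. The first term is controlled by (A.5), and the second by Lemma A.2. The third is controlled by Lemma A.2 together with (A.6).

It follows that $g_i(w'')$ is close to $g(y)$ for some nearby $y$ on a manifold of dimension less than $e$. By ($*$), so is $g_i(w)$. Do the same for $i'$ if $m_{i'}=e$, and apply the induction hypothesis. This proves the claim.

In particular, $(g_j(z)-g_l(z))^2\le C\Gamma\nu(B(z,C\varepsilon_l))$. Integrating over $\Sigma$ gives (A.10). ∎

### A.4 Proofs of Propositions A.5 and A.6

*Proof of Proposition A.5.* Since $h\|\nu\|=\varepsilon^2b(u_n)$ and $\varepsilon\le\varepsilon_l$, Lemma A.7(a) gives a limit $f$. By (A.6), $\int|\nabla g_l|^2\le C(\varepsilon/\varepsilon_l)^2b(u_n)$. So if $m_l>m$, then $f_l$ is the constant $\lim\bar g_l$.

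Let $b^\sharp$ be the part of $b$ coming from edges that meet $S^{C\varepsilon_N}$ or lie within some $X_l$ with $m_l>m$. By Lemma A.7(b),
$$D(f)\le\liminf\,(b-b^\sharp)(u_n). \tag{A.13}$$

Put $\hat g_l=g_l$ if $m_l=m$, and $\hat g_l=\bar g_l$ otherwise. If $m_i>m$, then $(\varepsilon/\varepsilon_i)^2\log^2h\to0$. Lemma A.8 and (A.4) therefore give
$$\int_{\mathcal M_{jl}}(\hat g_j-\hat g_l)^2\le C\big(\Gamma h^{-\gamma_{jl}}+o(1)\big)\,b^\sharp(u_n). \tag{A.14}$$
For a non-free pair, Remark 2.2 and the compactness of the trace on hypersurfaces show that the left side converges to $\int_{\mathcal M_{jl}}(f_j-f_l)^2$.

For a welded pair, $\Gamma h^{-\gamma_{jl}}\to0$. This is clear if $m\ge2$. If $m=1$, it follows from $\gamma_{jl}\le-1$. Hence $f\in\mathcal V$.

For a critical pair, $\Gamma=1$. This is clear if $m\ge3$. If $m=2$, both manifolds have dimension at least three, and by Assumption 1.2 no surface meets their intersection. Hence $J(f)\le C\liminf b^\sharp(u_n)$. Combine this with (A.13). ∎

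*Proof of Proposition A.6.* Suppose first that $m=1$, so that all pairs are welded. Let $\mathcal V_0$ consist of the $f\in\mathcal V$ that are smooth on each curve and constant near each of its finitely many points in $S$. This space is dense. Put $P_nf=f|_X$. Edges between manifolds then carry no energy, and Lemma A.7(c) finishes the proof.

Now let $m\ge2$. Truncation preserves $\mathcal V$, so bounded functions are dense in it. If $m\ge3$, let $\mathcal V_0$ consist of these.

If $m=2$, require in addition that $f_j=f_l$ near $\mathcal M_{jl}$ whenever $m_j=2<m_l$. This preserves density. Indeed, such an $\mathcal M_{jl}$ is either a curve on which $f_j-f_l$ has zero trace, or a finite set, which has zero capacity. In both cases $f_j-f_l$ can be cut off near it at arbitrarily small cost in $H^1$. By Assumption 1.2, no other constraint is affected.

**Step 1: inner edges.** For $x\in X_l$, put $v_n(x)=[f_l]_{x,\varepsilon}$. This is the constant $f_l$ if $m_l>m$. If $m_l=m$ and $x,y\in X_l$ are adjacent, the Poincaré inequality gives
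$$(v_n(x)-v_n(y))^2\le C\varepsilon^{2-m}\int_{\mathcal M_l\cap B(x,C\varepsilon)}|\nabla f_l|^2 .$$
Summing, $b_l(v_n)\le C\int|\nabla f_l|^2$. Similarly, $\|v_n\|_n\le C\|f\|_{L^2(\mu)}$.

For smooth $f_l$ we have $v_n=f_l+O(\varepsilon^2)$, so $b_l(v_n)\to D_l(f_l)$ by Lemma A.7(c). The two uniform bounds extend this limit to all $f_l\in H^1$, and show that $v_n\to f$. The inner energy of $v_n$ thus tends to $D(f)$.

**Step 2: outer edges.** Let $b_{jl}$ be the part of $b$ coming from edges between $X_j$ and $X_l$. By Lemma A.1(e) and (A.4),
$$b_{jl}(v_n)\le Ch^{\gamma_{jl}}\|f\|_\infty^2,$$
which tends to zero if $\gamma_{jl}>0$. If $m_j=m=2<m_l$, then $b_{jl}(v_n)=0$ for large $n$.

Consider any other non-free pair. Let $\Sigma=\mathcal M_{jl}$ and $z\in\Sigma$. For $i\in\{j,l\}$, let $\tau_i(z)$ be the mean of the trace of $f_i$ on $\Sigma\cap B(z,\varepsilon_l)$. We claim that, for $x\in X_i\cap B(z,C\varepsilon_l)$,
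$$(v_n(x)-\tau_i(z))^2\le C\varepsilon^{2-m}\int_{\mathcal M_i\cap B(z,C\varepsilon_l)}|\nabla f_i|^2 .$$
This is trivial if $m_i>m$. If $m_i=m$, sum the first inequality of (A.12), applied to $f_i$ at $x$, over dyadic $R$ between $\varepsilon$ and $C\varepsilon_l$. The sum is dominated by $R=\varepsilon$, because either $m\ge3$ or $\varepsilon_l=\varepsilon$. Then apply the scaled trace inequality for the hypersurface $\Sigma$, which costs a factor $\varepsilon_l^{2-m}\le\varepsilon^{2-m}$. This proves the claim.

By Jensen's inequality,
$$(\tau_j(z)-\tau_l(z))^2\le C\varepsilon_l^{-m_{jl}}\int_{\Sigma\cap B(z,\varepsilon_l)}(f_j-f_l)^2 .$$
Sum over an $\varepsilon_l$-net of $\Sigma$, using Lemma A.1(e). This gives
$$b_{jl}(v_n)\le C\sum_{i\in\{j,l\}}\int_{\mathcal M_i\cap\Sigma^{C\varepsilon_l}}|\nabla f_i|^2+Ch^{\gamma_{jl}}\int_\Sigma(f_j-f_l)^2 .$$
The first term tends to zero. The second vanishes for welded pairs, and sums to $CJ(f)$ over critical pairs.

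**Step 3: the remaining pairs.** By Remark 2.2, these have $m_j=m_l=m$ and $m_{jl}=m-2$. If there are none, put $P_nf=v_n$. Otherwise let $Z$ be the union of their intersections. Choose $A$ so that their outer edges lie in $Z^{A\varepsilon}$, and so that all edges among $m$-dimensional manifolds have length at most $A\varepsilon/2$.

Let $\zeta$ equal $0$ on $Z^{A\varepsilon}$, equal $1$ outside $Z^{LA\varepsilon}$, and be affine in $\log\operatorname{dist}(\cdot,Z)$ in between. Put $P_nf=\zeta v_n$ on the $m$-dimensional manifolds and $P_nf=v_n$ on the others. Then $P_nf\to f$, and the outer edges of the remaining pairs carry no energy.

On any other edge among $m$-dimensional manifolds, the increment of $P_nf$ exceeds that of $v_n$ in absolute value by at most $\|f\|_\infty|\zeta(x)-\zeta(y)|$. Moreover,
$$|\zeta(x)-\zeta(y)|\le \frac{C\varepsilon}{\operatorname{dist}(x,Z)\log L},$$
and the left side vanishes unless $A\varepsilon/2\le\operatorname{dist}(x,Z)\le2LA\varepsilon$. For $R\ge\varepsilon$, at most $CnR^2$ points of these manifolds lie in $Z^R$. Summing over $O(\log L)$ dyadic shells bounds the energy of $\zeta$ on these edges by $C/\log L$.

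Finally, consider an edge with an endpoint in $X_l$, where $m_l>m$. It is affected only if it meets $Z^{LA\varepsilon}\subset Z^{\varepsilon_l}$. If $m=2$, there is no such edge, since $Z\cap\mathcal M_l=\emptyset$ by Assumption 1.2. If $m\ge3$, there are at most $Ck^2\varepsilon_l^{2-m}$ affected edges. They contribute at most $C(\varepsilon/\varepsilon_l)^{m-2}\|f\|_\infty^2\to0$. The triangle inequality for $b^{1/2}$ completes the proof. ∎

### A.5 Proof of Theorem 2.3

*Parts 1 and 2.* Let $F\subset\mathcal V_0$ have dimension $i$. The maps $P_n$ are asymptotically isometric on $F$. The forms $b(P_n\cdot)$ are uniformly bounded on $F$, so Proposition A.6 holds uniformly on its unit sphere. Apply the min-max principle to $P_nF$, let $L\to\infty$, and optimize over $F$. This gives $\limsup\lambda_i^n\le\lambda_i(C)$.

Conversely, take a subsequence along which $\lambda_i^n$ tends to its lower limit $\lambda$. By Proposition A.5, we may assume that $\psi_1^n,\dots,\psi_i^n$ converge to orthonormal $f^1,\dots,f^i\in\mathcal V$. Every unit vector $f$ in their span satisfies $D(f)+cJ(f)\le\lambda$. Hence $\lambda_i(c)\le\lambda$.

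If no pair is critical, the two bounds coincide. Subsequential limits $f^1,f^2,\dots$ are orthonormal and satisfy $D(f^i)\le\lambda_i$. By induction on $i$ and Rayleigh's principle, they are eigenfunctions.

The normalized Laplacian has the same quadratic form, relative to the inner product with weights $\deg(x)/k$. These weights lie in $[1,C]$ and tend to one locally uniformly off $S$. Weighted inner products of convergent sequences therefore have the same limits, and the argument is unchanged.

*Part 3.* Place $i$ tent functions of height one and radius $R=c_1i^{-1/m}$ in a fixed compact subset of $\mathcal M_1\setminus S$, with centers at least $4R$ apart. If $i\le c/h$, then $R\ge C\varepsilon$, and no edge joins two supports. Each tent has squared norm at least $cR^m$ and energy at most $CR^{m-2}$. Hence $\lambda_i^n\le Ci^{2/m}$. By (A.8), the quantity to be bounded is at most
$$C(\varepsilon/\varepsilon_l)^2\lambda_i^n\le C\big(i\,h^{1-m/m_l}\big)^{2/m}.\qquad ∎$$

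### A.6 Proof of Theorem 2.4

Let $E\subset L^2(\mu)$ be the span of the indicators $\mathbf 1_{\mathcal M_l}$.

*Part 1.* The null space of $D+\kappa J$ consists of the $f\in E$ with $f_j=f_l$ for every non-free pair. Its dimension is at most $N$, with equality exactly when all pairs are free. By Theorem 2.3(1), $\lambda_{N+1}^n$ stays between two positive constants. Moreover, $\lambda_N^n$ tends to zero if all pairs are free, and has a positive lower limit otherwise.

Now let $\gamma_*>0$, which forces $m\ge3$. Testing with functions that are constant on each $X_l$ gives $\lambda_N^n\le Ch^{\gamma_*}$, by Lemma A.1(e). For a pair attaining $\gamma_*$, Lemma A.8 and (A.4) give, for every $u$,
$$(\bar g_j-\bar g_l)^2\le C(h^{-\gamma_*}+\log^2h)\,b(u)\le Ch^{-\gamma_*}b(u).$$
Let $u_n$ be the projection of $\mathbf 1_{X_j}$ onto the first $N$ eigenvectors. By part 2 below, $u_n\to\mathbf 1_{\mathcal M_j}$, so $\bar g_j-\bar g_l\to1$. Hence $\lambda_N^n\ge b(u_n)\ge ch^{\gamma_*}$.

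*Part 2.* By Theorem 2.3(2), every subsequence has a further subsequence along which $\Psi_n\to\Psi$, where the components of $\Psi$ form an orthonormal basis of $E$. Thus $e_n\to0$.

The map $\Psi$ takes $N$ distinct values, one on each manifold, so the optimal $N$-means cost tends to zero. Each of these values must then be approached by one of the $N$ centers. Assignment to the nearest center therefore labels all but $o(n)$ points correctly.

*Part 3.* Suppose that $e_n\to0$ along a subsequence. Passing to a further subsequence, $\psi_i^n\to f^i\in\mathcal V$ and $\lambda_i^n\to\lambda_i^*$ for $i\le N$, and the $f^i$ form an orthonormal basis of $E$. If $(j,l)$ is welded, this is impossible, since $\mathbf 1_{\mathcal M_j}\notin\mathcal V$.

Suppose instead that $(j,l)$ is critical and $m_j=m$. Let $\phi$ be smooth and compactly supported in $\mathcal M_j\setminus S$. Apply Proposition A.5 to $\psi_i^n+t\phi$, and use the eigenvalue equation and Lemma A.7(c). We obtain
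$$\lambda_i^*+2t\lambda_i^*\langle f^i,\phi\rangle_{L^2(\mu)}+t^2D(\phi)\ \ge\ D(f^i+t\phi)=t^2D(\phi)\qquad\text{for all }t\in\mathbb R .$$
So if $\lambda_i^*>0$, then $f^i$ vanishes on $\mathcal M_j$. Thus $\mathbf 1_{\mathcal M_j}$ lies in the span of the $f^i$ with $\lambda_i^*=0$. These satisfy $J(f^i)=0$, so each takes the same value on $\mathcal M_j$ and $\mathcal M_l$. This is a contradiction.

*Part 4.* Suppose that the misclustering rate tends to zero along a subsequence. We may assume that $\Psi_n\to\Psi$, with orthonormal components in $\mathcal V$. After relabeling, the cluster centers converge to the $\mu$-averages $c_1,\dots,c_N$ of $\Psi$ over $\mathcal M_1,\dots,\mathcal M_N$.

Let $(j,l)$ be welded with $m_l>m$. Then $\Psi\equiv c_l$ on $\mathcal M_l$, so the trace of $\Psi|_{\mathcal M_j}$ on $\mathcal M_{jl}$ is $c_l$. An optimal partition assigns each point to a nearest center. Hence, almost everywhere on $\mathcal M_j$, $\Psi$ lies in the closed convex set
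$$\{y\in\mathbb R^N:|y-c_j|\le|y-c_l|\}.$$
Its trace $c_l$ lies in this set too, so $c_j=c_l$.

Since $\Psi_n\to\Psi$, the limiting centers minimize $\int\min_i|\Psi-c_i|^2\,d\mu$ among all choices of $N$ centers. Yet at most $N-1$ of them are distinct. The essential range of $\Psi$ spans $\mathbb R^N$, so it contains a point that is not a center. Using that point as the $N$-th center strictly lowers the cost, a contradiction. ∎

### A.7 Proof of Theorem 2.6

By Lemma A.1(e), the partition $X_1,\dots,X_N$ has objective value at most $Ck\max h^{1-m_{jl}/m_l}=Ck\varepsilon h^\beta$. Every part $A$ of an optimal partition therefore satisfies
$$\operatorname{cut}(A)\le Ck\varepsilon h^\beta|A| .$$
For $u=\mathbf 1_A$ we have $\|\nu_1\|=\operatorname{cut}(A)/k^2$. By (A.8) with $p=1$, for every $l$,
$$\min\{|A\cap G_l|,\,|G_l\setminus A|\}\le\sum_{x\in G_l}|u(x)-\bar g_l|\le\frac{C\operatorname{cut}(A)}{k\varepsilon_l}\le Ch^\beta|A|. \tag{A.15}$$
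Lemma A.2 gives
$$|A\setminus G|\le C|A\cap G|+C\operatorname{cut}(A)/k\le C|A\cap G|+o(1)\,|A| .$$
Hence $|A\cap G_l|\ge c|A|$ for some $l$. For this $l$, (A.15) forces $|G_l\setminus A|\le Ch^\beta n$.

Each of the $N$ disjoint parts thus contains all but $Ch^\beta n$ points of some $G_l$. Since $|G_l|\ge cn$, different parts correspond to different indices $l$. Finally, $|X\setminus G|\le Ch^\beta n$ by (A.3). ∎
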